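# The Cost of Short Episodes in Few-Round Federated Learning: Tight Bounds for Quadratic Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Few-round learning meta-trains an initial model from which a new group of $K$ clients runs $R$ rounds of federated learning (FL). We determine how the cost of meta-training depends on the number $q$ of rounds for which each training group is available. We consider well-conditioned quadratic losses in dimension $d$, a fresh group in each of $T$ episodes, and replies of $B$ bits with $4(2R+1)d\le B\le d^2$. If $K\ge 2R+1$ and the members of a group may be dependent, the minimax squared norm of the meta-gradient is

$$\min\Big\{1,\ \frac1T\Big(\frac{d^2}{B}\Big)^{\lfloor R/q+1/2\rfloor}\Big\},$$

up to factors depending only on $R$ and $K$. The lower bound allows arbitrary messages and unlimited local computation, and an explicit algorithm attains it. For independent clients and any $K\ge2$ we prove a weaker bound: if $q\le 2R$, a small constant error requires $\Omega(d/\sqrt B)$ episodes. In both settings, messages of $O(d)$ bits permit a dimension-free rate exactly when $q\ge 2R+1$.

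## 1 Introduction

Devices that take part in FL have little bandwidth and often stay connected only briefly. A good initial model can reduce the number of rounds they need. Park, Han, Kim, Seo and Moon [1] propose to learn such a model by minimizing

$$F(\phi)=\mathbb E_{A\sim p}\Big[\frac1K\sum_{k\in A}f_k\big(\theta^R(\phi)\big)\Big],\tag{1}$$

where $A$ is a random group and $\theta^R(\phi)$ is the model it reaches from $\phi$ in $R$ rounds. Each of their training episodes recruits a new group for $R+1$ rounds: $R$ to rehearse deployment and one for the meta-update.

### 1.1 Backgrounds and Main Contributions

**Motivation.** Backpropagating through (1) would keep the group for another $R$ rounds. The algorithm of [1] avoids this by a first-order approximation. Its convergence bound does not depend on the dimension, but the proof substitutes the first-order direction for $\nabla F$ (Eq. (38) of the supplement of [1]). This leaves open whether any method with such short episodes can optimize (1) itself at a dimension-free rate.

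**Goal and challenge.** We seek the best rate for every episode length. It is not enough to show that one short episode cannot compute a meta-gradient, because the server can accumulate faint evidence over many adaptive episodes. We need the exact order of that evidence, which can be as small as $d^{-R}$.

**Key idea.** We hide the best initial model at the end of a chain of $2R+1$ clients, redrawn in every episode. In $q$ rounds, a computation started inside the chain can spread over $2q$ clients. Attaching each such segment retains a fraction $B/d^2$ of the signal. To show that no protocol does better, we expand the server's posterior mean according to the round in which each client's information arrived. Separated local minima of this sequence of rounds each cost a factor $B/d^2$.

**Main contributions.** For quadratic losses, fixed $R$ and $K$, and the bandwidth range above:

- We prove a **lower bound for all protocols**, whose exponent is $R/q$ rounded to the nearest integer. It uses $K\ge2R+1$ and dependence within groups.
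- We give a **matching algorithm** for every $q$, $B$ and $T$, with no logarithmic gap.
- We show that the **threshold $2R+1$ persists for independent clients** and every $K\ge2$.

### 1.2 Related Works

**Meta-gradients.** Fallah et al. [2] show that first-order MAML has an error floor, and Ji et al. [3] analyze multi-step MAML with second-order information. These results concern particular algorithms. Lower bounds for bilevel optimization [4] restrict access to an oracle. Closest in setting are Rush et al. [5], who observe that federated reverse-mode differentiation must contact the same clients again, while forward mode can need larger messages. We prove that such a tradeoff is unavoidable and find its order.

**Rounds and communication.** The multi-round bounds of Arjevani and Shamir [6] restrict the form of local computation. Bit lower bounds for regression [7, 8] concern a single distributed instance. Our bound adds up over fresh groups, and can force $d^{R+1}$ bits in total, although a Hessian has only $d^2$ entries.

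**Pointer chasing.** Our chain is a continuous form of pointer chasing [9, 10], where the usual bounds concern constant advantage. Closest in form is the streaming tradeoff of Assadi and N [11]. They sample and join path segments, and use an XOR lemma to bound small advantages, losing a constant factor in the exponent. Lemma 2 obtains the exact exponent for our problem.

**Borrowed tools.** Lemma 1 is modeled on density-restoring partitions [12], which were applied to pointer chasing in [10]. Eldan [13] gives decompositions with small average covariance, whereas we need a bound on each piece. Bounding Fisher information and then applying the van Trees inequality follows [14]. The algorithm combines stochastic rounding [15] with random rank-one estimates as in [16].

## 2 Proposed Short-Episode Algorithm

### 2.1 Problem Setup

**Federated learning.** Client $k$ has loss $f_k(\theta)=\frac12\theta^\top H_k\theta-b_k^\top\theta$ on $\mathbb R^d$, used for both support and query. A deployment round averages one local gradient step of size $1$. Let $H$ and $b$ be the group averages of $H_k$ and $b_k$, and put $J=I-H$. Each round multiplies the group gradient by $J$ and has Jacobian $J$, so

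$$\nabla F(\phi)=\mathbb E\big[J^{2R}(H\phi-b)\big].\tag{2}$$

**Problem formulation.** A protocol has $T$ episodes. Each draws an independent group from the unknown law $p$ and lasts $q$ rounds. In a round, the server sends arbitrary information and all clients reply simultaneously with $B$ bits each. A reply may be any measurable function of the client's loss, what it has received, and shared or private randomness. Clients communicate only through the server, which remembers everything and finally outputs $\hat\phi$. Define

$$\mathcal E=\inf_{\text{protocols}}\ \sup_p\ \mathbb E\|\nabla F(\hat\phi)\|^2,$$

where $p$ ranges over laws satisfying Assumption 1 below. Throughout,

$$\ell=2R+1,\qquad j=\lfloor R/q+1/2\rfloor,\qquad \mu=4^{-\ell}.$$

### 2.2 Meta-Training (Preparation Stage)

**Quantization.** For $\|x\|\le\kappa$, let $Q_\kappa(x)$ round each coordinate, independently and without bias, to an adjacent multiple of $\kappa/\sqrt d$.

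**Tracks.** Given $x^0$ with a known bound $\|x^0\|\le\kappa$, a *track* performs one step per round:

$$x^{r+1}=\frac1K\sum_{k}Q_{2^r\kappa}\big((I-H_k)x^r\big).$$

**Splitting the power.** Since $2qj>2R-q$, we can write

$$2R=e_0+\sum_{i=1}^j(e_i+e_i')$$

with integers $0\le e_0\le q-1$ and $0\le e_i,e_i'\le q$. Put $m=\lfloor B/(4\ell d)\rfloor$.

---

**Algorithm 1.** Start from $\phi^0=0$. In episode $t=0,\dots,T-1$, run lines 1 and 2 in parallel, with independent rounding throughout.

1. Collect $\frac1K\sum_kQ_{2/\mu}(H_k\phi^t-b_k)$, whose norm is at most $4/\mu$. Run a track of $e_0$ steps from it, obtaining $g$.
2. For $i\le j$ and $s\le m$, draw an independent uniform $z_{is}\in\{\pm d^{-1/2}\}^d$. Run two tracks from it, of $e_i$ and $e_i'$ steps, obtaining $x_{is}$ and $x'_{is}$.
3. Set $G_i=\frac dm\sum_s x_{is}x_{is}'^{\top}$ and $\hat g=G_j\cdots G_1g$.
4. Let $\phi^{t+1}$ be the projection of $\phi^t-\hat g/(\mu(t+2))$ onto the ball of radius $1/\mu$.

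Output $\phi^T$.

---

## 3 Convergence Analysis

The positive constants $c,C$ depend only on $R$ and $K$ and may change between lines.

**Assumption 1.** *Almost surely, $\frac14I\preceq H_k\preceq\frac34I$ and $\|b_k\|\le1$ for every client.*

**Assumption 2.** *The message length satisfies $4\ell d\le B\le d^2$.*

By (2), $\mu I\preceq\nabla^2F\preceq I$. All rates below therefore also hold for $F(\hat\phi)-\min F$.

The main lower bound rests on two lemmas. The proofs are in the Supplementary Material. Let $h$ be Haar probability measure on $O(n)$. For a set $S$ of positive measure, let $\bar U(S)$ be the mean of $U\sim h$ given $U\in S$. Call $S$ *tame* if

$$\operatorname{Var}\big(\langle Z,U\rangle\mid U\in S\big)\le\frac{48}{n}\|Z\|_F^2\quad\text{for every matrix }Z.$$

**Lemma 1.** *Let $S\subseteq O(n)$ have positive measure.*

*(a) $\|\bar U(S)\|_F^2\le\frac6n\ln\frac1{h(S)}$.*

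*(b) For $0<\eta<1$, the set $S$ splits into at most $1/\eta$ tame sets and a remainder of measure at most $\eta$.*

**Lemma 2.** *Player $1$ holds a uniform unit vector $w\in\mathbb R^n$, and player $i\in\{2,\dots,\ell\}$ holds $U_i\sim h$, all independent. In each of $q$ rounds they simultaneously publish $B\ge n$ bits each. The transcript $\tau$ of any deterministic protocol satisfies*

$$\mathbb E\big\|\mathbb E[U_\ell\cdots U_2w\mid\tau]\big\|^2\le C\,(B/n^2)^j.$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $K\ge2R+1$. For all $q,T\ge1$,*

$$c\min\Big\{1,\frac{(d^2/B)^j}{T}\Big\}\ \le\ \mathcal E\ \le\ C\min\Big\{1,\frac{(d^2/B)^j}{T}\Big\}.$$

*The upper bound holds for every $K\ge1$.*

The hard groups in Theorem 1 have dependent members, as (1) permits. The variance analysis in [1] instead samples clients uniformly from a pool. The next result treats independent clients, and Section D transfers it to large pools.

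**Theorem 2.** *Suppose Assumptions 1 and 2 hold, $K\ge2$ and $q\le2R$. Even when $p$ is restricted to groups of $K$ i.i.d. clients,*

$$\mathcal E\ge c\min\Big\{1,\frac{d^2}{BT^2}\Big\}.$$

## 4 Consequences for Episode Design

**The setting of [1].** Its main experiments use $R=3$, $K=10$ and $q=4$. Table 1 evaluates Theorem 1 for these $R$ and $K$.

Table 1: Order of the number of episodes necessary and sufficient for a small error $\epsilon$, with quadratic losses, $R=3$, $K=10$ and $B=32d$.

| Rounds per episode | 1 | 2 | 3 to 6 | 7 or more |
|---|---|---|---|---|
| Episodes | $d^3/\epsilon$ | $d^2/\epsilon$ | $d/\epsilon$ | $1/\epsilon$ |

**Partial backward passes.** The exponent equals $1$ throughout $2R/3<q\le2R$. In the setting of Theorem 1, episodes of $R+1$ rounds can thus be shortened by about a third without changing the order of the optimal cost. Lengthening them improves that order only when the entire backward pass fits.

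**Limitations.** The constants deteriorate at least exponentially in $R$, so the theorems describe growth in $d$ for a fixed number of rounds. We do not claim that Theorem 2 is tight.

## 5 Conclusion

For well-conditioned quadratic losses and possibly dependent groups of at least $2R+1$ clients, episodes of length $q$ multiply the number of episodes needed by $(d^2/B)^{\lfloor R/q+1/2\rfloor}$, up to constants. The threshold $2R+1$ for dimension-free meta-training also holds for smaller groups and independent clients. The exact rates below the threshold in those cases remain open.

## References

[1] Y. Park, D.-J. Han, D.-Y. Kim, J. Seo, J. Moon. Few-round learning for federated learning. NeurIPS 2021.

[2] A. Fallah, A. Mokhtari, A. Ozdaglar. On the convergence theory of gradient-based model-agnostic meta-learning algorithms. arXiv:1908.10400.

[3] K. Ji, J. Yang, Y. Liang. Theoretical convergence of multi-step model-agnostic meta-learning. arXiv:2002.07836.

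[4] J. Kwon, D. Kwon, H. Lyu. On the complexity of first-order methods in stochastic bilevel optimization. arXiv:2402.07101.

[5] K. Rush, Z. Charles, Z. Garrett. Federated automatic differentiation. JMLR 2024.

[6] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS 2015.

[7] S. Vempala, R. Wang, D. Woodruff. The communication complexity of optimization. arXiv:1906.05832.

[8] M. Ghadiri et al. Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146.

[9] N. Nisan, A. Wigderson. Rounds in communication complexity revisited. STOC 1991.

[10] X. Mao, G. Yang, J. Zhang. Gadgetless lifting beats round elimination. arXiv:2411.10996.

[11] S. Assadi, Vishvajeet N. Graph streaming lower bounds for parameter estimation and property testing via a streaming XOR lemma. arXiv:2104.04908.

[12] M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. FOCS 2017.

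[13] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab. Theory Relat. Fields 2020.

[14] L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR 2020.

[15] D. Alistarh et al. QSGD: Communication-efficient SGD via gradient quantization and encoding. NeurIPS 2017.

[16] C. Tallec, Y. Ollivier. Unbiased online recurrent optimization. ICLR 2018.

[17] F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. J. Funct. Anal. 2000.

[18] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*, Chapter 5. Cambridge, 2019.

# Supplementary Material

## A Proof of Lemmas

### A.1 Proof of Lemma 1

**(a)** We use a classical comparison with Gaussians. A standard Gaussian $n\times n$ matrix has polar decomposition $G=UP$, where $U\sim h$ is independent of $P$ and $\mathbb EP=\lambda I$. A uniformly chosen singular value of $G$ has mean $\lambda$, second moment $n$ and fourth moment $n(2n+1)\le3n^2$. Hölder's inequality gives $\lambda^2\ge n^3/(3n^2)=n/3$. By Jensen's inequality,

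$$h(S)\,e^{\langle Z,\bar U(S)\rangle}\le\mathbb Ee^{\langle Z,U\rangle}\le\mathbb Ee^{\langle Z,G\rangle/\lambda}\le e^{3\|Z\|_F^2/(2n)}.$$

Take $Z=n\bar U(S)/3$.

**(b)** Define $\Psi(S)=\frac n{12}\|\bar U(S)\|_F^2+\ln h(S)$. By (a),

$$\ln h(S)\le\Psi(S)\le\tfrac12\ln h(S).$$

Choose $S'\subseteq S$ with $\Psi(S')\ge\Psi(S)$ and with $\Psi(S')$ within $1/2$ of the supremum over positive-measure subsets of $S$. Then $h(S')\ge h(S)^2$.

We claim that $S'$ is tame. Let $\|Z\|_F=1$, and suppose $\langle Z,U\rangle$ has variance $v^2>0$ on $S'$. Partition $S'$ according to the integer $N$ nearest to $\langle Z,U-\bar U(S')\rangle/v$. Call the pieces $S_k$ and their conditional probabilities $p_k$.

The variance within each piece is at most $v^2/4$, so

$$\sum_kp_k\|\bar U(S_k)-\bar U(S')\|_F^2\ge\tfrac34v^2.$$

Also $\mathbb E|N|\le3/2$. Comparison with the distribution $2^{-|k|}/3$ bounds the entropy of $N$ by $\ln3+\frac32\ln2<\frac52$. Hence

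$$\Psi(S')+\tfrac12\ \ge\ \sum_kp_k\Psi(S_k)\ \ge\ \Psi(S')+\frac{nv^2}{16}-\frac52,$$

which gives $v^2\le48/n$.

Remove $S'$, and repeat while the remaining measure $x$ exceeds $\eta$. A removal leaves measure at most $x-x^2$, so it raises $1/x$ by at least $1$. There are therefore at most $1/\eta$ removals. ∎

### A.2 Proof of Lemma 2

Put $\delta=B/n^2$. The left side is at most $1$, so assume $\delta\le1$ and $j\ge1$. Then $q\le2R$. Put $\eta=2^{-\ell B}$. Since $2^{-B}\le1/n\le\delta$, we have $\eta\le\delta^j$.

**Step 1: Refining the transcript**

For the analysis we reveal extra information, which the protocol ignores. Player 1 reveals $w$ in round 1. Each player $i\ge2$ maintains a cell $S_i^r\ni U_i$, starting from $S_i^0=O(n)$. This initial cell is tame and has mean zero. Define

$$N_0=1,\qquad \eta_r=\frac{\eta}{2^BN_{r-1}},\qquad N_r=\frac{2^{B+1}N_{r-1}}{\eta_r}.$$

The recursion gives $\ln N_r\le CB$ for $r\le q$.

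In round $r$, the message of player $i$ splits $S_i^{r-1}$ into at most $2^B$ sets. Split each set of positive measure by Lemma 1(b) with parameter $\eta_r$. The player reveals the resulting piece $S_i^r$ that contains $U_i$.

Let $\mathcal F_r$ be everything revealed through round $r$. For fixed $w$, the inputs that produce a given history form the product of its cells. Thus, given $\mathcal F_r$, the $U_i$ are independent and uniform on the $S_i^r$.

Fix all inputs except $U_i$. The possible cells $S_i^r$ then partition $O(n)$ into at most $N_r$ sets. The remainders created in round $r$ have total measure at most $2^BN_{r-1}\eta_r=\eta$. The cells of measure below $\eta/N_r$ also have total measure at most $\eta$.

Put $D_i^r=\bar U(S_i^r)-\bar U(S_i^{r-1})$. By Lemma 1(a), outside an event $\mathcal B$ of probability at most $2\ell q\eta$,

$$\text{all cells are tame}\quad\text{and}\quad\|D_i^r\|_F^2/n\le C\delta\ \text{ for all }i\ge2,\ 1\le r\le q.\tag{3}$$

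**Step 2: Expanding the posterior mean**

By conditional independence,

$$\mathbb E[U_\ell\cdots U_2w\mid\mathcal F_q]=\sum_{r_2,\dots,r_\ell\in\{1,\dots,q\}}D_\ell^{r_\ell}\cdots D_2^{r_2}w.$$

The transcript is $\mathcal F_q$-measurable, and the sum has at most $C$ terms. It suffices to bound the mean square of each term by $C\delta^j$. Fix one term, and write $D_i=D_i^{r_i}$, $D_1=w$ and $r_1=1$.

**Step 3: Finding $j$ separated local minima**

Call $i\ge2$ a *descent* if $r_i\le r_{i-1}$. Any $q$ consecutive indices in $\{2,\dots,\ell\}$ contain a descent. From a descent, increase the index as long as the sequence strictly decreases. After at most $q-1$ moves, we stop at an index whose value is no larger than that of any neighbor.

Set $k_0=0$. Given $k_{t-1}\le2q(t-1)$, pick a descent among $k_{t-1}+2,\dots,k_{t-1}+q+1$, and let $k_t$ be the index where we stop. For $t\le j$ these indices exist, because $2q(j-1)+q+1\le\ell$. Moreover,

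$$k_{t-1}+2\le k_t\le k_{t-1}+2q.$$

Thus $\mathcal I=\{k_1,\dots,k_j\}\subseteq\{2,\dots,\ell\}$ consists of pairwise nonadjacent local minima.

**Step 4: Deleting the factors**

For a matrix $P$, let $\nu(P)$ be $\|P\|_F^2$ divided by its number of columns. Deleting a set $X$ from $\{1,\dots,\ell\}$ leaves maximal intervals $[a,b]$. Define

$$V(X)=\prod_{[a,b]}\nu(D_b\cdots D_a).$$

Then $V(\emptyset)=\|D_\ell\cdots D_1\|^2$, and $V=1$ once all indices are deleted. Always $V\le4^\ell$, since $\|D_i\|_{\rm op}\le2$.

Delete the indices in decreasing order of $r_i$. Among ties, delete those outside $\mathcal I$ first. Let $X$ be the set already deleted and $i$ the next index.

*Case $i\in\mathcal I$.* Its neighbors are already deleted, so $V(X)=\nu(D_i)V(X\cup\{i\})$. By (3),

$$\mathbb EV(X)\le C\delta\,\mathbb EV(X\cup\{i\})+C\eta.$$

*Case $i\notin\mathcal I$.* Let $\mathcal G$ consist of $\mathcal F_{r_i-1}$ and what the other players reveal in round $r_i$. All other remaining factors are $\mathcal G$-measurable.

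For $i\ge2$, the matrix $U_i$ is still uniform on $S_i^{r_i-1}$ given $\mathcal G$, and $D_i$ is a further conditional expectation of $U_i-\bar U(S_i^{r_i-1})$. On the $\mathcal G$-measurable event that this cell is tame, Jensen's inequality gives

$$\mathbb E[\langle Z,D_i\rangle^2\mid\mathcal G]\le\frac{48}n\|Z\|_F^2.$$

For $i=1$ the same bound holds, because $w$ is independent of $\mathcal G$.

Write the product on the interval containing $i$ as $PD_iP'$, with identities for empty products. Applying the bound to each entry gives

$$\mathbb E[\nu(PD_iP')\mid\mathcal G]\le48\,\nu(P)\nu(P').$$

A cell fails to be tame only on $\mathcal B$, so

$$\mathbb EV(X)\le48\,\mathbb EV(X\cup\{i\})+C\eta.$$

The first case occurs $j$ times. Hence $\mathbb EV(\emptyset)\le C(\delta^j+\eta)\le C\delta^j$. ∎

## B Proof of Theorem 1

### B.1 Lower Bound

**Step 1: Formulation**

Let $n+1=\lfloor d/\ell\rfloor$. Assumption 2 gives $d\ge4\ell$, so $n\ge3$ and $n\ge d/(2\ell)$. Split $\theta$ into blocks $\theta_1,\dots,\theta_\ell\in\mathbb R^{n+1}$ and unused coordinates. The hidden parameter $u$ is a uniform unit vector in $\mathbb R^{n+1}$.

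For each group, draw independent Haar matrices $M_2,\dots,M_\ell\in O(n+1)$. Independently draw a unit vector $y$ with density proportional to $e^{n\langle u,y\rangle}$. Put $v=(M_\ell\cdots M_2)^\top y$ and

$$f_1=\tfrac14\|\theta\|^2-\langle v,\theta_1\rangle,\qquad f_i=\tfrac14\|\theta\|^2-\tfrac14\langle\theta_i,M_i\theta_{i-1}\rangle\quad(2\le i\le\ell).$$

Any other client has loss $\frac14\|\theta\|^2$. Assumption 1 holds.

By symmetry, $\mathbb E[y\mid u]=\rho u$, where $\rho=\mathbb Es$ and $s=\langle u,y\rangle$. The density of $s$ is proportional to $e^{ns}(1-s^2)^{(n-2)/2}$. Integrating the derivative of $e^{ns}(1-s^2)^{n/2}$ gives $\rho=1-\mathbb Es^2$. Also $\rho=\mathbb E[|s|\tanh(n|s|)]\ge\frac12\mathbb Es^2$. Hence $\rho\ge1/3$.

The matrix $J$ is block tridiagonal, with block $(i,i-1)$ equal to $M_i/(4K)$. Only one walk of $2R$ steps leads from block $1$ to block $\ell$. By (2),

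$$[\nabla F(\phi)]_\ell=[\bar H\phi]_\ell-\gamma u,\qquad\gamma=\frac{\rho}{K(4K)^{2R}},$$

where $\bar H=\mathbb E[J^{2R}H]$ does not depend on $u$. Thus $\hat u=[\bar H\hat\phi]_\ell/\gamma$ is an estimator with

$$\|\nabla F(\hat\phi)\|^2\ge c\,\|\hat u-u\|^2.\tag{4}$$

We bound the error averaged over $u$, so we may fix all random seeds of the protocol.

**Step 2: A van Trees inequality on the sphere**

Let $\tau=(\tau_1,\dots,\tau_T)$ be the transcript and $p_u(\tau)$ its probability. As a function of $u$, this probability is either identically zero or smooth and positive. Put $\xi=\frac1n\nabla_u\ln p_u(\tau)$, where the gradient is tangent to the sphere.

For the uniform measure $\sigma$ and smooth $g$, integration by parts gives $\int\nabla g\,d\sigma=n\int g(u)\,u\,d\sigma$. Therefore $\mathbb E[\xi\mid\tau]=\mathbb E[u\mid\tau]=:\bar u$.

Let $\varepsilon=\mathbb E\|u-\bar u\|^2=1-\mathbb E\|\bar u\|^2$, the least possible mean squared error. Since $\xi\perp u$,

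$$1-\varepsilon=\mathbb E\langle\bar u-u,\xi\rangle\le\sqrt{\varepsilon\,\mathbb E\|\xi\|^2}.$$

Squaring and using $(1-\varepsilon)^2\ge1-2\varepsilon$ gives

$$\varepsilon\ge\frac1{2+\mathbb E\|\xi\|^2}.\tag{5}$$

Write $y^\perp=y-\langle u,y\rangle u$. Given $\tau_{<t}$, the value of $\tau_t$ restricts that episode's $(M_2,\dots,M_\ell,y)$ to a set that does not depend on $u$. Differentiating the density of $y$ yields

$$\xi=\sum_t\xi_t,\qquad\xi_t=\mathbb E[y_t^\perp\mid u,\tau_{\le t}].$$

Given $u$, these are martingale differences, so $\mathbb E\|\xi\|^2=\sum_t\mathbb E\|\xi_t\|^2$.

**Step 3: Bounding one episode**

Fix $u$ and $\tau_{<t}$. Define $a_\ell=u$ and $a_{i-1}=M_i^\top a_i$. Condition on all the $a_i$ and on $s$. Choose isometries $O_i:\mathbb R^n\to a_i^\perp$ measurably from $a_i$. Haar invariance, applied for $i=\ell,\dots,2$, gives

$$M_i=a_ia_{i-1}^\top+O_iU_iO_{i-1}^\top$$

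with independent $U_i\sim h$.

Moreover, $y^\perp=\sqrt{1-s^2}\,O_\ell w'$ for an independent uniform unit vector $w'$. Then $w=(U_\ell\cdots U_2)^\top w'$ is also uniform and independent of the $U_i$, and

$$v=sa_1+\sqrt{1-s^2}\,O_1w,\qquad y^\perp=\sqrt{1-s^2}\,O_\ell U_\ell\cdots U_2w.\tag{6}$$

Under this conditioning, client 1's loss is a function of $w$, and client $i$'s loss is a function of $U_i$. The messages of the server and of the remaining clients are determined by earlier replies. The episode is therefore a protocol of the kind in Lemma 2. By Jensen's inequality,

$$\mathbb E\|\xi_t\|^2\le C(B/n^2)^j\le C(B/d^2)^j.$$

**Step 4: Final stage**

Combining this with (4) and (5),

$$\mathcal E\ge\frac{c}{2+CT(B/d^2)^j},$$

which implies the lower bound. ∎

### B.2 Upper Bound

**Step 1: Communication**

For $\|x\|\le\kappa$, the vector $Q_\kappa(x)$ has norm at most $2\kappa$ and covariance at most $\frac{\kappa^2}{4d}I$. In grid units it is an integer vector of $\ell_1$-norm at most $2d$. There are at most $2^d\binom{3d}{d}\le2^{4d}$ such vectors.

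Since $j\le R$, each client sends at most $4d(2jm+1)\le4\ell dm\le B$ bits per round. Lines 1 and 2 finish within $q$ rounds.

**Step 2: Bias and variance**

Condition on the group and on $\phi^t$. Every track satisfies $\|x^r\|\le2^r\kappa$ and $\mathbb E[x^r\mid x^0]=J^rx^0$. For a track started at $z_{is}$, induction using $\|J\|_{\rm op}\le1$ gives $\mathbb E[x^rx^{r\top}]\preceq4^rI/d$.

The two tracks from $z_{is}$ are independent given $z_{is}$, so $\mathbb EG_i=J^{e_i+e_i'}$. Independence over $s$ gives, for any fixed $z$,

$$\mathbb E\|G_iz\|^2\le\|z\|^2+\frac{d^2}{m}\,\mathbb E\big[\|x_{i1}\|^2\langle x_{i1}',z\rangle^2\big]\le\Big(1+4^{2R}\frac dm\Big)\|z\|^2.$$

The variables $g,G_1,\dots,G_j$ are conditionally independent, and $d/m\le8\ell d^2/B$. Averaging over the group,

$$\mathbb E[\hat g\mid\phi^t]=\nabla F(\phi^t),\qquad\mathbb E\|\hat g\|^2\le\Gamma:=C(d^2/B)^j,$$

where we take $\Gamma\ge1$.

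**Step 3: Final stage**

The minimizer satisfies $\|\phi^\star\|\le\|\nabla F(0)\|/\mu\le1/\mu$. For $\Delta_t=\mathbb E\|\phi^t-\phi^\star\|^2$, strong convexity and nonexpansiveness of the projection give

$$\Delta_{t+1}\le\frac{t}{t+2}\Delta_t+\frac{\Gamma}{\mu^2(t+2)^2}.$$

By induction, $\Delta_t\le\Gamma/(\mu^2(t+1))$, and $\mathbb E\|\nabla F(\phi^T)\|^2\le\Delta_T$. Outputting $0$ instead has error at most $1$. ∎

## C Proof of Theorem 2

**Step 1: A two-player bound**

We use the transportation inequality for Haar measure $h$ on $SO(n)$, $n\ge3$. For every probability measure $\pi$ on $SO(n)$,

$$W_2^2(\pi,h)\le\frac{C_0}{n}\,\mathrm{KL}(\pi\|h).\tag{7}$$

Here $W_2$ uses the Frobenius distance and $C_0$ is absolute. The inequality follows from the logarithmic Sobolev inequality on $SO(n)$ [18] and the Otto–Villani theorem [17].

Let $w$ be a uniform unit vector and $U_2,\dots,U_\ell$ be Haar on $SO(n)$, all independent. Alice holds $w$ and the $U_i$ with $i$ odd. Bob holds the $U_i$ with $i$ even, together with independent side information. Bob speaks alone in round 0, and both speak simultaneously in rounds $1,\dots,\ell-1$. If the transcript $\tau$ has $\Lambda$ bits, we claim that

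$$\mathbb E\big\|\mathbb E[U_\ell\cdots U_2w\mid\tau,\text{Bob's input}]\big\|^2\le C\Lambda/n^2.\tag{8}$$

The proof follows the round-by-round scheme of [9], with Wasserstein distance as the measure of progress. Put $x_1=w$ and $x_i=U_ix_{i-1}$. Let $\mathcal G_i$ contain $x_1,\dots,x_{i-1}$ and the messages before round $i$. Each revealed item is a function of one player's input and earlier items, so the two inputs remain conditionally independent. With $\sigma$ uniform on the unit sphere of $\mathbb R^n$, set

$$\omega_i^2=\mathbb E\,W_2^2\big(\mathrm{law}(x_i\mid\mathcal G_i),\sigma\big).$$

Then $\omega_1=0$.

Let $\mathcal G_i'$ add to $\mathcal G_i$ the round-$i$ message of the holder of $U_{i+1}$. The other player determines $x_i$, so

$$\mathrm{law}(x_i\mid\mathcal G_i')=\mathrm{law}(x_i\mid\mathcal G_i),\qquad\pi:=\mathrm{law}(U_{i+1}\mid\mathcal G_i')=\mathrm{law}(U_{i+1}\mid\mathcal G_{i+1}).$$

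Let $g(x)$ be the $W_2$ distance from $\sigma$ to the law of $Ux$ with $U\sim\pi$. This function is 1-Lipschitz, and $\omega_{i+1}^2=\mathbb Eg(x_i)^2$. Coupling $x_i$ optimally with $\sigma$, given $\mathcal G_i'$, shows that

$$\omega_{i+1}\le\omega_i+\Big(\mathbb E\int g^2d\sigma\Big)^{1/2}.$$

Coupling $\pi$ optimally with $h$ gives $\int g^2d\sigma\le W_2^2(\pi,h)/n$. Since $U_{i+1}$ is independent of $x_1,\dots,x_i$,

$$\mathbb E\,\mathrm{KL}(\pi\|h)=I(U_{i+1};\mathcal G_{i+1})\le\Lambda\ln2.$$

By (7), $\omega_\ell^2\le C\Lambda/n^2$. Finally, $\mathcal G_\ell$ contains $\tau$, and $x_\ell$ is independent of Bob's input given $\mathcal G_\ell$. The norm of the mean of a distribution is at most its $W_2$ distance from $\sigma$. Jensen's inequality now gives (8).

**Step 2: The population**

Use the blocks and the parameter $u$ of Section B.1, with Haar matrices in $SO(n+1)$. Draw $Y=(M_2,M_4,\dots,M_{\ell-1})$ once, as part of the instance. Given $(u,Y)$, clients are i.i.d., with two equally likely types.

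- An *even* client has loss $\frac14\|\theta\|^2-\frac14\sum_{i\text{ even}}\langle\theta_i,M_i\theta_{i-1}\rangle$.
- An *odd* client draws its own $M_3,M_5,\dots,M_\ell$ and $y$. With $v=(M_\ell\cdots M_2)^\top y$, its loss is $\frac14\|\theta\|^2-\frac14\sum_{i\ge3\text{ odd}}\langle\theta_i,M_i\theta_{i-1}\rangle-\langle v,\theta_1\rangle$.

Matrices of the same parity couple disjoint pairs of blocks, so Assumption 1 holds.

Block $\ell$ of $J^{2R}b$ is $K^{-1}(4K)^{-2R}$ times a sum of products $M_\ell\cdots M_2v$, in which each factor is supplied by some client. If an odd matrix and $v$ come from different clients, that matrix is centered and independent of the other factors, so the term has mean zero. Every other term has mean $\rho u$. At least one such term exists when both types are present, which has probability at least $1/2$. Hence

$$[\nabla F(\phi)]_\ell=[\bar H_Y\phi]_\ell-\gamma'u,$$

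where $\gamma'\ge c$ is a known constant and $\bar H_Y$ depends on $Y$ but not on $u$. Thus (4) holds for an estimator that is also given $Y$.

**Step 3: Bounding the score**

Fix the seeds and the types of all sampled clients. Apply Step 2 of Section B.1 conditionally on $Y$, and average (5) over $Y$ by convexity. The increments are now

$$\xi_t=\sum_{\text{odd clients }k}\mathbb E[y_{t,k}^\perp\mid u,Y,\tau_{\le t}].$$

Fix $t$ and an odd client $k$. Apply the decomposition (6) to its matrices together with $Y$, conditioning on $u$, $s$ and the $a_i$. Choose the frames $(a_i,O_i)$ positively oriented, so that $U_i\in SO(n)$.

Let Alice play client $k$. Bob knows $Y$, and his side information is the fresh randomness of all other clients, past and present. He publishes $\tau_{<t}$ in round 0 and then plays the other members of the group. Since $q\le\ell-1$, (8) applies with $\Lambda\le TKqB$.

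Jensen's inequality and the triangle inequality give $\mathbb E\|\xi_t\|^2\le CTB/d^2$. Therefore

$$\mathcal E\ge\frac{c}{2+CT^2B/d^2}.\qquad∎$$

## D Discussion on the Bounds

**Finite pools.** Draw a pool of $N$ clients from the population of Section C, and sample each group uniformly from the pool. Some client is seen twice with probability at most $(KT)^2/N$. Conditionally on no repetition, the transcript has the law analyzed above.

Let $F_N$ be the pool's objective. Its coefficients are bounded U-statistics, so they converge in $L^2$ to those of $F$. Since both Hessians lie between $\mu I$ and $I$, the minimizer $\phi_N^\star$ converges in $L^2$ to $\phi^\star$, and

$$\|\nabla F_N(\phi)\|^2\ge\mu^2\Big(\tfrac12\|\nabla F(\phi)\|^2-\|\phi_N^\star-\phi^\star\|^2\Big).$$

Theorem 2 therefore holds, with a smaller $c$, for uniform sampling from a pool whose size is large enough in terms of the other parameters.

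**Relation to the assumptions of [1].** Our instances are 1-smooth and have no sampling noise. On the ball $\|\theta\|\le1/\mu$, which contains the optimum, client gradients differ by a bound independent of $d$. Assumption 3 of [1] asks for such a bound on all of $\mathbb R^d$, which quadratics with different Hessians do not satisfy. The lower bounds apply to every loss class that contains our quadratics. The upper bound uses the quadratic form (2).
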